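# Synaptic imprecision imposes a logarithmic limit on memory in linear recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can report a stimulus after a delay in many ways, and recent work has sorted these solutions by weight norm, activity, and sensitivity to process noise. None of these costs measures how precisely the synapses must be set. Here, we ask which solution needs the least fine-tuning. We consider $N$ linear neurons, a delay $\tau$, and independent Gaussian errors of size $\sigma$ in the recurrent weights. To leading order in $\sigma$, the least recall error is exactly $\sigma^2\tau^2/N$, attained only by oscillators that rephase at the readout time. This suggests that delays of order $\sqrt N/\sigma$ are within reach. We prove instead that the longest delay at fixed mean squared error is of order $\sqrt{\log N}/\sigma$. The limit holds for every real connectivity matrix, however large or nonnormal, and oscillators attain it. Recall with merely constant probability is also confined to polylogarithmic delays. Time-varying connectivity escapes the limit and recovers the $\sqrt N$ scaling.

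## 1 Introduction

A circuit that holds a graded value must have its feedback set accurately. In a line attractor, an error $\sigma$ in the gain of the memory mode corrupts the stored value within a time $1/\sigma$ (Seung, 1996). Proposed remedies for this fine-tuning problem include bistable units (Koulakov et al., 2002), feedforward chains (Goldman, 2009), and strong corrective feedback (Lim & Goldman, 2013). These studies test particular architectures against particular perturbations. They leave open how much the best architecture could gain, even among linear networks.

Qian & Pehlevan (2026) recently studied a setting in which this question can be made exact. Their recall task constrains the output at only one time, so attractors, chains, and oscillators all compete as solutions. They find that small weights favor a rank-1 attractor, that low activity favors high-rank transient amplification, and that a conservation law sets activity against robustness to process noise. Throughout, the weights are realized exactly. Unlike process noise, however, a synaptic error persists through the delay, and its effect compounds. Can a large network be arranged so that these errors average out?

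We first show that the same conservation law gives a sharp bound on sensitivity to infinitesimal errors, and we classify the solutions that attain it. These solutions average errors over all $N$ modes. Our main result is that such averaging breaks down for finite errors in every network: the number of neurons needed grows exponentially in $\sigma^2\tau^2$. Finally, we solve the problem exactly for time-varying connectivity, where the number needed grows only linearly in $\sigma^2\tau^2$.

## 2 Stimulus recall with imprecise synapses

Following Qian & Pehlevan (2026), consider

$$\dot x=-x+Wx+b\,u(t),\qquad y(t)=c^\top x(t),$$

with $W\in\mathbb R^{N\times N}$ and $b,c\in\mathbb R^N$. The input is a pulse $u(t)=z\delta(t)$ with $\mathbb Ez^2=1$, and the target is $y(\tau)=z$. Writing $A=W-I$, a network solves the task if $g(\tau)=c^\top e^{A\tau}b=1$.

Suppose now that the realized weights are $W+\sigma\Xi$, where $\Xi$ has independent real $\mathcal N(0,1)$ entries and is fixed during the trial. The realized gain and the least achievable recall error are

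$$F=c^\top e^{(A+\sigma\Xi)\tau}b,\qquad \mathcal E_N=\inf_{W,b,c}\mathbb E(F-1)^2. \tag{1}$$

Requiring stable $A$ or $\|c\|=1$ does not change $\mathcal E_N$, since a uniform leak or a change of readout scale can be absorbed into $b$. For one neuron, $F$ is a multiple of a lognormal variable and $\mathcal E_1=1-e^{-\sigma^2\tau^2}$.

### 2.1 The least sensitive solutions are harmonic clocks

For a fixed solution, $\mathbb E(F-1)^2=\sigma^2E_s+O(\sigma^4)$, where $E_s=\|\nabla_Wg(\tau)\|_F^2$ is its *synaptic sensitivity*. In terms of the activity $x(t)=e^{At}b$ and the adjoint $q(t)=e^{A^\top t}c$, the gradient is the transpose of

$$D=\int_0^\tau x(t)\,q(\tau-t)^\top dt .$$

The conservation law $q(\tau-t)^\top x(t)=1$ gives $\operatorname{Tr}D=\tau$. The range of $D$ lies in the span of the activity, whose dimension $d$ is at most $\operatorname{rank}W+1$. Cauchy–Schwarz against the orthogonal projection onto this span yields

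$$E_s\ \ge\ \frac{\tau^2}{d}\ \ge\ \frac{\tau^2}{N}. \tag{2}$$

We have $E_s=\tau^2/N$ if and only if the eigenvalues of $A$ are distinct, differ by integer multiples of $2\pi i/\tau$, and each contribute $1/N$ to $g(\tau)$ (App. A.1). We call these solutions *harmonic clocks*. In contrast, every solution with symmetric $W$, including the rank-1 attractor, has $E_s\ge\tau^2$.

For an example, let $\Omega$ be real and antisymmetric with eigenvalues $\frac{2\pi i}{\tau}(j-\frac{N+1}2)$, $1\le j\le N$. Choose orthonormal eigenvectors $u_j$ closed under conjugation. For $a>0$ and a positive integer $k$, set

$$A=-aI+k\Omega,\qquad c=N^{-1/2}\textstyle\sum_ju_j,\qquad b=e^{-A\tau}c. \tag{3}$$

This adapts the normal oscillator bank of Qian & Pehlevan (2026, App. B.5) by changing its frequency spacing. Its activity and adjoint norms equal those of one neuron with decay rate $a$, yet its synaptic sensitivity is $N$ times smaller.

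Eq. 2 also constrains learning through the usual stability criterion (Wu et al., 2018). At a solution, the Hessian of $(g(\tau)-1)^2$ is $2\nabla g\nabla g^\top$, so linear stability of gradient descent with step $\eta$ requires $\eta E_s\le1$. Every such stable solution therefore has $\operatorname{rank}W\ge\eta\tau^2-1$.

### 2.2 Finite errors limit every network to logarithmic delays

Extrapolating Eq. 2 predicts accurate recall until $\sigma\tau\approx\sqrt N$. Clocks fail much earlier. For even $N$, the gain of Eq. 3 converges, as $k\to\infty$ through even integers, to $N^{-1}\sum_je^{\sigma\tau\xi_j}$, where the $\xi_j$ form independent conjugate pairs of standard complex Gaussians. Optimizing the input scale gives (App. A.2)

$$\mathcal E_N\ \le\ 1-\frac{N}{N-1+e^{\sigma^2\tau^2}}. \tag{4}$$

For odd $N\ge3$, the same holds with $N-1$ in place of $N$ on the right. These clocks thus work until $\sigma^2\tau^2\approx\log N$.

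One might hope to do better using strong feedback, nonnormal amplification, or cancellations among higher-order error terms. Our main result excludes all of these. *There are absolute constants $C,\kappa>0$ such that, for every $N$, all real $W,b,c$, and all $\sigma,\tau>0$,*

$$\boxed{\ \mathbb E|F-1|\ \ge\ 1-CN\,e^{-\kappa\sigma^2\tau^2}.\ } \tag{5}$$

The proof is in Apps. B and C. Since $x^2\ge2|x|-1$, the same bound holds for the mean squared error with $2C$ in place of $C$. A silent network has error 1, so once $\sigma^2\tau^2$ exceeds a large multiple of $\log N$, no network does appreciably better than silence.

For fixed $0<\varepsilon<1$, let $\tau_{\max}$ be the supremum of the delays with $\mathcal E_N\le\varepsilon$. As $N\to\infty$, Eqs. 4 and 5 give

$$(1-o(1))\frac{\sqrt{\log N}}{\sigma}\ \le\ \tau_{\max}\ \le\ C\,\frac{\sqrt{\log N}}{\sigma}. \tag{6}$$

Here $\sigma$ may depend on $N$ in any way. At equal synaptic precision, the best network outlasts one neuron by a factor of order $\sqrt{\log N}$.

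Expected errors can be dominated by rare realizations, but typical realizations also fail. *For every network with $\sigma\tau\ge3$,*

$$\Pr\left[\tfrac12\le|F|\le2\right]\ \le\ C\,\frac{\log^{3/2}(N\sigma\tau)}{\sigma\tau}. \tag{7}$$

Even recall within a factor of two, with any fixed positive probability, requires $\sigma\tau=O(\log^{3/2}N)$.

### 2.3 A single mode can always run away

The proof finds the same weakness in every network. Expand $F$ over the eigenvalues of the realized dynamics matrix and select the largest term. Adding a multiple of the orthogonal projection onto that mode's invariant line or plane raises its growth rate and leaves the other eigenvalues fixed.

We show that raising its exponent by $t$ multiplies its contribution by $e^t$, up to polynomial factors, while the other contributions change only polynomially. Over the relevant range of $t$, this change lowers the likelihood of the realization by a factor of at most about $e^{Ct\sqrt{\log N}/(\sigma\tau)}$. When $\sigma\tau\gg\sqrt{\log N}$, the gain in output outweighs the loss in probability. Realizations that recall correctly then force the existence of others that overshoot enough to erase the benefit.

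## 3 Time-varying connectivity removes the logarithmic limit

Fast rotation in a clock averages away the part of $\Xi$ that does not commute with $W$. At least $N$ independent directions commute with any fixed matrix, so some errors always survive. Modulating the connectivity can average away more, as in dynamical decoupling of quantum systems (Viola et al., 1999).

Allow any prescribed continuous $W(t)$, with the same static error $\sigma\Xi$. For $N\ge3$, the optimal error is exactly (App. A.3)

$$\inf_{W(\cdot),b,c}\mathbb E(F-1)^2=1-e^{-\sigma^2\tau^2/N}. \tag{8}$$

Only the mean self-coupling error remains. The $\sqrt N/\sigma$ horizon suggested by Eq. 2 is therefore attainable with linear dynamics, provided the connectivity changes during the delay.

## 4 Discussion

Synaptic precision distinguishes solutions that activity and process-noise costs cannot tell apart. It favors high-dimensional rotation even without transient amplification. Its benefit is nevertheless much smaller than local analysis indicates: the curvature of the loss predicts that order $\sigma^2\tau^2$ neurons suffice, whereas exponentially many are necessary.

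Earlier memory bounds for linear networks chiefly concern noise in the activity (White et al., 2004; Ganguli et al., 2008). Ritter & Chadwick (2026) obtain rotational dynamics by optimizing for such noise together with energy use. Kurtkaya et al. (2025) find that larger learning rates favor oscillatory memory in nonlinear networks, in qualitative agreement with Eq. 2. First-order coefficient sensitivity is classical in filter design, where one usually optimizes over realizations of a fixed filter (Gevers & Li, 1993). We know of no earlier bound of the correct order for finite weight errors over all architectures. On the mathematical side, Banks et al. (2020) control eigenvalue condition numbers under real Gaussian perturbations in terms of $\|A\|$. Because our weights are unrestricted, we instead compare residues with one another, which requires no norm bound.

Several questions remain. We have not determined the constant in Eq. 6, and we conjecture that its lower bound is sharp. For recall with fixed probability, a gap remains between $\log^{1/2}N$ and $\log^{3/2}N$. Our constructions use fast rotations whose weight cost we have not optimized. Finally, the errors here affect every entry of $W$, and the readout is not recalibrated afterward. Errors confined to existing synapses, corrective plasticity, and nonlinear dynamics may obey different limits.

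## A Sensitivity and constructions

Throughout the appendices, $s=\sigma\tau$, matrix norms without a subscript are operator norms, and $C$ denotes an absolute constant that may change between occurrences.

### A.1 Equality in the sensitivity bound

Since $\operatorname{Tr}D=\tau$, we have $E_s=\tau^2/N$ exactly when $D=(\tau/N)I$. In that case the activity spans $\mathbb R^N$, so $b$ is cyclic for $A$. Integrating the derivative of the integrand of $D$ gives

$$0=AD-DA=e^{A\tau}bc^\top-bc^\top e^{A\tau}.$$

Thus $b$ is an eigenvector of $e^{A\tau}$, and cyclicity makes $e^{A\tau}$ scalar. It follows that $A$ is diagonalizable, with eigenvalues $\lambda_j$ differing by multiples of $2\pi i/\tau$. They are distinct because $b$ is cyclic.

For any such $A$, with spectral projections $P_j$, the cross terms in $D$ integrate to zero. Hence $D=\tau\sum_jp_jP_j$, where $p_j=e^{\lambda_j\tau}c^\top P_jb$. This equals $(\tau/N)I$ exactly when every $p_j=1/N$.

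For symmetric $W$, work in an orthonormal eigenbasis. Jensen's inequality gives $|D_{jk}|\ge\tau|b_jc_k|e^{(\lambda_j+\lambda_k)\tau/2}$. Summing squares and applying Cauchy–Schwarz gives $E_s\ge\tau^2g(\tau)^2=\tau^2$.

### A.2 Clocks under finite errors

Let $O(t)$ be a smooth $\tau$-periodic path of orthogonal matrices with $O(0)=I$. Take $A(t)=-aI+k\dot O(kt)O(kt)^\top$, $\|c\|=1$, and $b=e^{a\tau}c$. Substituting $x=e^{a(\tau-t)}O(kt)\tilde x$ in the perturbed dynamics gives

$$\dot{\tilde x}=\sigma\,O(kt)^\top\Xi\,O(kt)\,\tilde x,\qquad \tilde x(0)=c,\qquad F=c^\top\tilde x(\tau).$$

Let $\bar\Xi$ be the time average of $O^\top\Xi O$. The oscillating part of the coefficient has an antiderivative of size $O(1/k)$, so integration by parts and Grönwall's inequality give

$$F\longrightarrow c^\top e^{s\bar\Xi}c\qquad(k\to\infty). \tag{9}$$

The convergence also holds in mean square, since $|F|\le e^{s\|\Xi\|}$.

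For even $N$, take $O(t)=e^{2t\Omega}$ and $c$ as in Eq. 3. Then $A$ is constant, and the limit is $N^{-1}\sum_je^{s\xi_j}$ with $\xi_j=u_j^*\Xi u_j$. Such sums are partition functions of the complex random energy model (Kabluchko & Klimovsky, 2014).

In a real orthonormal basis adapted to $\Omega$, each conjugate pair depends on its own $2\times2$ block of $\Xi$ and has the form $\frac12[(\Xi_{11}+\Xi_{22})\pm i(\Xi_{21}-\Xi_{12})]$. Thus $\operatorname{Re}e^{s\xi_j}$ has mean 1 and variance $(e^{s^2}-1)/2$. The limit has mean 1 and variance $(e^{s^2}-1)/N$. Optimally rescaling $b$ gives error $1-(\mathbb EF)^2/\mathbb EF^2$, which proves Eq. 4. For odd $N$, give the zero-frequency mode no weight in $c$.

### A.3 Time-varying connectivity

The variable $\xi=\operatorname{Tr}\Xi/N\sim\mathcal N(0,1/N)$ is independent of $\Xi-\xi I$. For any $W(t)$, we therefore have $F=e^{s\xi}F_0$ with independent factors. It follows that $(\mathbb EF)^2\le e^{-s^2/N}\mathbb EF^2$, which gives the lower bound in Eq. 8.

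For $N\ge3$, the Haar average of $O^\top\Xi O$ over $SO(N)$ is $\xi I$. Since $SO(N)$ is connected, Haar measure is a weak limit of time averages along smooth loops through $I$: let the loop pause at the atoms of a finitely supported approximation. By Eq. 9 and dominated convergence, $F$ can approximate $e^{s\xi}$ in mean square. Rescaling $b$ gives the matching upper bound.

## B Typical properties of a perturbed network

Assume $s\ge1$ and $b,c\ne0$, since Eqs. 5 and 7 are otherwise trivial. Write $M=\tau A+s\Xi$ and $F(M)=c^\top e^Mb$. For a simple eigenvalue with $Mv=\lambda v$ and $w^\top M=\lambda w^\top$, define its *residue* and *contribution* by

$$r=\frac{(w^\top b)(c^\top v)}{w^\top v},\qquad p=re^\lambda .$$

Almost surely, all eigenvalues are simple and all residues are nonzero (App. B.2), and $F$ is the sum of the contributions.

A *mode* is an eigenvalue with $\operatorname{Im}\lambda\ge0$. Define a measure $\mu$ on pairs $(M,\lambda)$ by

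$$\int\psi\,d\mu=\mathbb E\sum_{\text{modes }\lambda}\psi(M,\lambda).$$

Its total mass is at most $N$.

### B.1 Distance from a complex hypersurface

We need a variant of the tube estimates of smoothed analysis (Bürgisser et al., 2008), with real noise and complex distance. *If $h$ is a nonzero polynomial of degree at most $d$ on $\mathbb C^m$ and $X\sim\mathcal N(x_0,s^2I)$ is real, then*

$$\Pr[\operatorname{dist}(X,\{h=0\})\le\delta]\le Cd^3\sqrt m\,\delta. \tag{10}$$

Let $u$ be an independent standard real Gaussian vector. The Carbery–Wright inequality (2001) states that $\Pr[|Q(u)|\le\epsilon^k(\mathbb EQ^2)^{1/2}]\le Ck\epsilon$ for nonzero real polynomials $Q$ of degree at most $k$.

Fix $x$ with $h(x)\ne0$ and $h(x+\zeta)=0$ for some $\|\zeta\|\le\delta$. Expand $h(x+\cdot)/h(x)=1+\sum_{k=1}^dh_k$ into homogeneous parts. Some $k$ has $|h_k(\zeta)|\ge2^{-k}$, so the symmetric coefficient tensor $T$ of $h_k$ has $\|T\|_F\ge(2\delta)^{-k}$. Projection onto Hermite degree $k$ gives $\mathbb E|h_k(u)|^2\ge k!\|T\|_F^2$.

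Apply Carbery–Wright to the real or imaginary part of $h_k$. With probability at least $1/2$, both $|h_k(u)|\ge(Cd\delta)^{-k}$ and $\|u\|\le2\sqrt m$. Up to sign, $h_k(u)$ is the $k$th elementary symmetric function of the reciprocal roots of $t\mapsto h(x+tu)$. One root therefore has modulus at most $\ell=Cd^2\delta$.

Conversely, fix $u$ with $0<\|u\|\le2\sqrt m$ and write $X=X_\perp+\xi u$. Given $X_\perp$, the density of $\xi$ is at most $\sqrt m$. A root of modulus at most $\ell$ requires $\xi$ to lie in one of at most $d$ intervals of length $2\ell$. By Fubini, the probability in Eq. 10 is at most $4d\ell\sqrt m$, as claimed.

### B.2 Nearby eigenvalues have comparable residues

Let $h(M)$ be the product of the discriminant of $\det(\zeta I-M)$ with

$$\det[b,Mb,\dots,M^{N-1}b]\ \det[c,M^\top c,\dots,(M^\top)^{N-1}c].$$

This is a nonzero polynomial of degree at most $2N^2$. Wherever it is nonzero, all eigenvalues are simple and $w^\top v$, $w^\top b$, $c^\top v$ are all nonzero.

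For $0<\delta\le1$, call $M$ *$\delta$-regular* if its Frobenius distance from the complex zero set of $h$ exceeds $\delta$. By Eq. 10, this fails with probability at most $CN^7\delta$.

*If $M,\tilde M$ are $\delta$-regular, with eigenvalues $\lambda,\tilde\lambda$ and corresponding residues $r,\tilde r$, then*

$$|\tilde r|\le(4\Delta/\delta)^4|r|,\qquad \Delta=1+\|M-\tilde M\|+|\lambda-\tilde\lambda|. \tag{11}$$

To prove this, normalize all four eigenvectors. For complex $|\alpha|\le\delta/(4\Delta)$, set $v_\alpha=v+\alpha\tilde v$ and $w_\alpha=w+\alpha\tilde w$. Both have norm at least $3/4$. With $B=M-\lambda I$, both $\|Bv_\alpha\|$ and $\|w_\alpha^\top B\|$ are at most $\delta/4$.

Let $\Pi_v,\Pi_w$ be the orthogonal projections onto $v_\alpha$ and $\overline{w_\alpha}$. The matrix

$$M_\alpha=\lambda I+(I-\Pi_w)B(I-\Pi_v)$$

has right and left eigenvectors $v_\alpha,w_\alpha$ at $\lambda$. Moreover, $\|M_\alpha-M\|_F\le\|B\Pi_v\|_F+\|\Pi_wB\|_F\le\delta$, so $h(M_\alpha)\ne0$.

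For $X=I$ or $X=bc^\top$, the polynomial $\alpha\mapsto w_\alpha^\top Xv_\alpha$, of degree at most two, thus has no root in the disc. Comparing its quadratic and constant coefficients gives

$$|\tilde w^\top X\tilde v|\le(4\Delta/\delta)^2|w^\top Xv|.$$

Use this with $X=bc^\top$, and again with $X=I$ and the two matrices exchanged. This proves Eq. 11.

### B.3 Conjugate contributions rarely cancel

*For $0<\epsilon\le1$,*

$$\mu\{\operatorname{Im}\lambda>0,\ |\operatorname{Re}p|\le\epsilon|p|\}\le CN^6\sqrt\epsilon. \tag{12}$$

We may assume $a:=\sqrt\epsilon\le1/(2N)$. Consider the locally defined phase $\varphi=\arg p=\operatorname{Im}\lambda+\arg r$. If $P$ is the spectral projection of $\lambda$, then $\|\nabla\operatorname{Im}\lambda\|_F=\|\operatorname{Im}P\|_F$. Moving $M$ in the real direction $i(P-\bar P)=-2\operatorname{Im}P$ fixes $r$ and raises $\operatorname{Im}\lambda$ at unit speed. Hence

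$$1\le2\|\nabla\varphi\|_F\left(\|\nabla\varphi\|_F+\|\nabla\arg r\|_F\right). \tag{13}$$

Fix all entries of $M$ but one, denoted $t$. Let $\Gamma\subset\mathbb R^3$ consist of the pairs $(t,\lambda)$ for which $\lambda$ is a simple nonreal mode with nonzero residue. Its connected subsets are graphs over intervals in $t$. With $\chi=\det(\lambda I-M)$,

$$\lambda'=-\partial_t\chi/\partial_\lambda\chi,\qquad r=c^\top\operatorname{adj}(\lambda I-M)b/\partial_\lambda\chi.$$

Thus $\operatorname{Re}r$, $\operatorname{Im}r$, $(\arg r)'$, $\varphi'\pm a$, and $\varphi''$ are rational functions of degree $O(N)$ whose denominators do not vanish on $\Gamma$.

A bounded number of polynomials of degree $O(N)$ partition $\mathbb R^3$ into $O(N^3)$ connected sets of constant signs (Basu et al., 2005). We can therefore split $\Gamma$ into $O(N^3)$ arcs and points on which all these functions have constant sign. On each arc, $\arg r$ has total variation at most $\pi/2$. The density of $t$ is at most 1, so, integrating over nonreal modes,

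$$\int|\partial_t\arg r|\,d\mu\le CN^3. \tag{14}$$

Next, take a piece of an arc over an interval of length at most 1, with $|\varphi'|\ge a$. Changing variables from $t$ to $\varphi$ produces a monotone weight, bounded by $1/a$ and of total mass at most 1. The set $|\cos\varphi|\le\epsilon$ has length at most $\pi\epsilon$ per period, so its $t$-measure is at most $C\epsilon/a=Ca$. The suprema of the Gaussian density over consecutive unit intervals have bounded sum. Therefore

$$\mu\{|\partial_t\varphi|\ge a,\ |\cos\varphi|\le\epsilon\}\le CN^3a.$$

Sum this over the $N^2$ entries. On the remaining set, $\|\nabla\varphi\|_F\le Na\le1/2$, and Eq. 13 forces $\|\nabla\arg r\|_F\ge1/(4Na)$. By Eq. 14 and Markov's inequality, that set has measure at most $CN^6a$. This proves Eq. 12.

### B.4 The characteristic polynomial has controlled growth

Fix $K\ge\max(N,s,3)$ and put $R=s\sqrt{\log K}$. Let $B$ be any complex $n\times n$ matrix with $n\le N$, and let $d(\zeta)=\det(B+\zeta I+s\Xi)$, where $\Xi$ is now $n\times n$.

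*For $\beta\in\{1,2\}$, tilt the law of $\Xi$ by $|d(0)|^\beta/\mathbb E|d(0)|^\beta$. With tilted probability at least $1-K^{-5}$, there is $\alpha\in\mathbb C$ such that $f(\zeta)=e^{-\alpha\zeta}d(\zeta)/d(0)$ satisfies*

$$\sup_{|\zeta|\le4R}|f(\zeta)|\le K^C,\qquad |f(-R)|\ge K^{-C}. \tag{15}$$

The case $n=0$ is trivial. Otherwise, we first work under the untilted law.

**The mean square.** Define $\mathcal D_\nu(B)=\mathbb E|\det(B+\sqrt\nu\,\Xi)|^2$, an averaged determinant of the kind studied by Burda et al. (2014). Distinct minors of $\Xi$ are orthogonal, and those of order $j$ have second moment $j!$. Expanding in minors and using Cauchy–Binet gives

$$\mathcal D_\nu(B)=\int_0^\infty e^{-u}\det(B^*B+\nu uI)\,du.$$

We bound the derivatives of $\log\mathcal D_\nu$. By continuity, we may take $B$ invertible. Let $\langle\cdot\rangle$ denote averaging against the normalized integrand, and put $Q=(B^*B+\nu uI)^{-1}$ and $L=-\log\det Q$. Integration by parts gives $\nu\langle\operatorname{Tr}Q\rangle\le1$.

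The gradient of $L$ in $B$ has norm $2\|BQ\|_F\le2\sqrt{\operatorname{Tr}Q}$. Hence $\log\mathcal D_\nu$ is $2/\sqrt\nu$-Lipschitz in Frobenius norm. Along $B+tI$ with $t$ real,

$$L'=2\operatorname{Re}\operatorname{Tr}(QB^*),\qquad L''=2\operatorname{Tr}Q-\|Q^{1/2}(B+B^*)Q^{1/2}\|_F^2 .$$

Since $\|BQ^{1/2}\|\le1$, we have $|L''|\le2\operatorname{Tr}Q$.

The Brascamp–Lieb inequality (1976) states that $\operatorname{Var}\psi\le\langle(\partial_u\psi)^2/\partial_u^2U\rangle$ under a density proportional to $e^{-U}$ on an interval, when $\partial_u^2U>0$. Here $\partial_u^2U=\nu^2\operatorname{Tr}Q^2$, and Cauchy–Schwarz gives $(\partial_uL')^2\le4\nu^2\operatorname{Tr}Q^2\operatorname{Tr}Q$. Thus

$$|(\log\mathcal D_\nu)''|=|\langle L''\rangle+\operatorname{Var}L'|\le6/\nu. \tag{16}$$

Multiplying $B$ by a phase leaves $\mathcal D_\nu$ unchanged, so Eq. 16 holds along $B+t\omega I$ for every $|\omega|=1$.

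**Concentration.** The variable $Y=\log\mathcal D_\nu(B+\sqrt\nu\,\Xi)$ is 2-Lipschitz in $\Xi$. Gaussian concentration gives $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{2\theta^2}$. Since $\mathbb Ee^Y=\mathcal D_{2\nu}(B)$, we get $|\mathbb EY-\log\mathcal D_{2\nu}(B)|\le2$. Hence $\mathbb Ee^{\theta Y}\le e^{12}\mathcal D_{2\nu}(B)^\theta$ for $|\theta|\le2$.

Take $\nu=s^2/(2^k-1)$ and split the noise into independent parts of variances $\nu,2\nu,\dots,2^{k-1}\nu$. Iteration gives

$$\mathbb E\,\mathcal D_\nu(B+s\Xi)^\theta\le e^{12k}\,\mathcal D_{s^2+\nu}(B)^\theta,\qquad|\theta|\le2.$$

The integral formula shows that $\mathcal D_\nu(Z)\ge|\det Z|^2$, and that $\mathcal D_\nu(Z)\le2|\det Z|^2$ whenever $\nu\|Z^{-1}\|_F^2\le1/2$. By Eq. 10, the least singular value of $B+s\Xi$ is at most $\delta$ with probability at most $Cn^4\delta$.

Given $a\ge1$, take $k$ to be a sufficiently large multiple of $\log K$, depending only on $a$, and write $\mathcal D=\mathcal D_{s^2+\nu}$. Using $\theta=2$, and Markov's inequality with $\theta=-1$, we obtain for every $\zeta$

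$$\mathbb E|d(\zeta)|^4\le K^{C_a}\mathcal D(B+\zeta I)^2,\qquad \Pr\left[|d(\zeta)|^2<K^{-C_a}\mathcal D(B+\zeta I)\right]\le K^{-a}, \tag{17}$$

where $C_a$ depends only on $a$.

**The tilted law.** With $a=1$, Eq. 17 shows that the tilting density has $L^2$ norm at most $K^{C_0}$, for an absolute $C_0$. Now take $a=2C_0+11$. Choose $\alpha$ so that $2\operatorname{Re}(\alpha\zeta)$ is the differential of $\log\mathcal D(B+\zeta I)$ at zero. By Eq. 16, $|e^{-\alpha\zeta}|^2\mathcal D(B+\zeta I)$ is within a factor $K^C$ of $\mathcal D(B)$ on $|\zeta|\le8R$.

Outside an event of probability $3K^{-a}$, Eq. 17 and Markov's inequality give two bounds. First, $|e^{-\alpha\zeta}d(\zeta)|^2\ge K^{-C}\mathcal D(B)$ at $\zeta=0$ and $\zeta=-R$. Second, the mean of $|e^{-\alpha\zeta}d(\zeta)|^4$ over $|\zeta|\le8R$ is at most $K^C\mathcal D(B)^2$. Subharmonicity turns the latter into a pointwise bound on $|\zeta|\le4R$, giving Eq. 15. By Cauchy–Schwarz, the exceptional event has tilted probability at most $K^{C_0}(3K^{-a})^{1/2}\le K^{-5}$.

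## C The logarithmic limit

### C.1 Moving one mode

Keep $K$ and $R$ as in App. B.4. A mode $\lambda$ has a real invariant subspace $V$, of dimension $\beta=1$ if $\lambda$ is real and $\beta=2$ otherwise. Let $\Pi$ be the orthogonal projection onto $V$. In an orthonormal basis adapted to $V$,

$$M=\begin{pmatrix}\Lambda&T\\0&M'\end{pmatrix}.$$

We use the partial Schur change of variables (Edelman et al., 1994; Edelman, 1997). Relative to invariant measure on $V$ and Lebesgue measure on $(\Lambda,T,M')$, the measure $\mu$ has density

$$\rho=\gamma(M)\,|\det(\lambda I-M')|^\beta.$$

Here $\gamma$ is the Gaussian density of $M$, and $\Lambda$ is restricted to have nonreal spectrum when $\beta=2$. The determinant factor is the Jacobian of $X\mapsto X\Lambda-M'X$, the change in the lower left block when $V$ is rotated.

The map $\Phi_t(M,\lambda)=(M+t\Pi,\lambda+t)$ translates $\Lambda$ and fixes the other coordinates. With $J_t=(\rho\circ\Phi_t)/\rho$, we therefore have

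$$\int(\psi\circ\Phi_t)\,J_t\,d\mu=\int\psi\,d\mu\qquad(\psi\ge0). \tag{18}$$

In particular, $\mu\{J_{-R}>K^5\}\le K^{-4}$.

Given $(V,\Lambda,T)$, the polynomial $d(\zeta)=\det((\lambda+\zeta)I-M')$ has exactly the tilted law of App. B.4. Thus, outside a set $\mathcal B$ with $\mu(\mathcal B)\le2K^{-4}$, both Eq. 15 and $J_{-R}\le K^5$ hold. For such pairs and real $t$,

$$\log J_t=\ell t-\frac{\beta t^2}{2s^2}+\beta\log|f(t)|$$

for some real $\ell$ independent of $t$. Evaluating at $t=-R$ gives $\ell\ge-C(\log K)/R$.

Landau's lemma (Titchmarsh, 1986, §3.9) states that if $f$ is holomorphic on $|\zeta|\le4R$, with $f(0)=1$ and $|f|<e^H$ for some $H>1$, then

$$\left|\frac{f'(\zeta)}{f(\zeta)}-\sum_{|\zeta_j|\le2R}\frac1{\zeta-\zeta_j}\right|\le\frac{CH}{R}\qquad(|\zeta|\le R),$$

where the $\zeta_j$ are its zeros. Here $\zeta_j=\lambda_j-\lambda$, with $\lambda_j$ the eigenvalues of $M'$. Integrate from $0$ to $t$, and note that $|1-t/\zeta_j|\ge1$ whenever $\operatorname{Re}\zeta_j\le t/2$. Since $(\log K)/R=\sqrt{\log K}/s$, we obtain an absolute $C_2$ such that, outside $\mathcal B$,

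$$J_t\ge e^{-C_2t\sqrt{\log K}/s}\ge K^{-C_2}\qquad(0\le t\le R), \tag{19}$$

provided every eigenvalue $\lambda_j$ within $2R$ of $\lambda$ satisfies $\operatorname{Re}(\lambda_j-\lambda)\le t/2$.

### C.2 Amplifying the dominant mode

Call a mode *dominant* if it maximizes $|p|$. Select one measurably, and let $\Psi_t(M)=M+t\Pi$ for its projection $\Pi$.

*There is an absolute $C_1\ge3$ such that, whenever $C_1\log K\le t\le R$, some event $G_t$ of probability at least $1-K^{-2}$ has the following properties. On $G_t$, the shifted mode is the unique dominant mode of $\Psi_t(M)$, and*

$$|F(\Psi_t(M))|\ge e^{t/2}|F(M)|. \tag{20}$$

*Moreover, for every measurable $\psi\ge0$,*

$$\mathbb E\left[\psi(\Psi_t(M))\mathbf 1_{G_t}\right]\le e^{C_1t\sqrt{\log K}/s}\,\mathbb E\psi(M). \tag{21}$$

Call a matrix *typical* if it is $\delta$-regular and all its contributions satisfy $|\operatorname{Re}p|\ge\delta|p|$. By Apps. B.2 and B.3, we can choose $\delta=K^{-C}$ so that $M$ is atypical with probability at most $K^{-C_2-5}$.

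Since $R\le K^2$, Eq. 11 gives an absolute $C_3$ with the following property. For typical matrices within $R$ of each other, residues at eigenvalues within $2R$ of each other differ in modulus by at most a factor $K^{C_3}$. In particular, if $\lambda$ is dominant for a typical $M$ and $|\lambda_j-\lambda|\le2R$, then

$$e^{\operatorname{Re}(\lambda_j-\lambda)}\le|r|/|r_j|\le K^{C_3}.$$

The proviso in Eq. 19 therefore holds once $C_1\ge2C_3$.

Let $G_t$ be the event that $M$ and $\Psi_t(M)$ are typical and the selected pair lies outside $\mathcal B$. By Eq. 18,

$$\mu\{J_t\ge K^{-C_2},\ M+t\Pi\text{ atypical}\}\le K^{C_2}N\Pr[M\text{ atypical}]\le K^{-4}.$$

Hence $\Pr(G_t^c)\le4K^{-4}\le K^{-2}$.

On $G_t$, let $p$ be the dominant contribution of $M$, so that $|F(M)|\le N|p|$. In $\Psi_t(M)$, the shifted contribution has modulus at least $K^{-C_3}e^t|p|$, and each unshifted one has modulus at most $K^{C_3}|p|$. Thus

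$$|F(\Psi_t(M))|\ge\left(\delta K^{-C_3}e^t-NK^{C_3}\right)|p|.$$

For sufficiently large $C_1$, this gives Eq. 20, and the shifted mode is uniquely dominant. Finally, apply Eq. 18 to $\psi(M)$ times the indicator that the marked mode is uniquely dominant. The right side is at most $\mathbb E\psi(M)$, so Eq. 19 gives Eq. 21 once $C_1\ge C_2$.

### C.3 The expected error

Set $\kappa=(4C_1)^{-2}$ and $K=e^{\kappa s^2}$. If $K<\max(N,s,3)$, then either $N/K>1$ or $s$ is bounded by an absolute constant. In both cases, Eq. 5 is trivial for large enough $C$.

Otherwise, take $t=C_1\log K=R/4$ and $G=G_t$. The factor in Eq. 21 is $e^{t/4}$. Applying Eqs. 20 and 21 with the integrable function $\psi=|F|$ gives

$$\mathbb E[|F|\mathbf 1_G]\le e^{-t/4}\,\mathbb E|F|\le\tfrac12\mathbb E|F|.$$

Therefore $\mathbb E[|F|\mathbf 1_{G^c}]\ge\mathbb E[|F|\mathbf 1_G]$, and

$$\mathbb E|F-1|\ge\mathbb E[(1-|F|)\mathbf 1_G]+\mathbb E[(|F|-1)\mathbf 1_{G^c}]\ge1-2\Pr(G^c)\ge1-2K^{-2}.$$

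This proves Eq. 5.

### C.4 The probability of recall

For $s\ge3$, set $K=Ns$, $\theta=C_1\log K$, and $m=\lfloor s/(C_1^2\log^{3/2}K)\rfloor$. App. C.2 applies to each $t=j\theta$ with $1\le j\le m$, and the factor in Eq. 21 is at most $e$. Define

$$S=\{\tfrac12\le|F|\le2\}\cap\bigcap_{j=1}^mG_{j\theta}.$$

By Eq. 21, each of the sets $\Psi_{j\theta}(S)$, $0\le j\le m$, has probability at least $\Pr(S)/e$.

These sets are disjoint. Indeed, suppose $\Psi_{i\theta}(\tilde M)=\Psi_{j\theta}(M)$ with $M,\tilde M\in S$ and $i<j$. The common image has a unique dominant mode, so the two selected projections agree and $\tilde M=\Psi_{(j-i)\theta}(M)$. Eq. 20 then gives $|F(\tilde M)|>4|F(M)|\ge2$, a contradiction.

It follows that

$$\Pr[\tfrac12\le|F|\le2]\le\frac{e}{m+1}+\frac m{K^2}\le C\,\frac{\log^{3/2}(Ns)}{s},$$

which proves Eq. 7.
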